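# Centroid Decomposition and Instance-Optimal Centroid Estimation for Positive and Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Loss decomposition reduces Positive and Unlabeled learning (PU learning) to the estimation of one vector, the centroid of the correctly labeled sample. This paper asks how accurately that vector can be estimated on a *given* data set by *any* method. We split the data matrix into a part that is estimated without bias and a part that is discarded, and choose the split by a semidefinite program. For every data set, kernel and collection of flipping probabilities, the resulting linear estimator has worst-case mean squared error within a factor $4\pi$ of the best estimator of any kind. Adding a sub-Gaussian aggregation step gives the optimal confidence radius, up to a universal constant, at all high confidence levels. The factor $4\pi$ persists under arbitrary independent label corruption. Consequently, linear estimators of a box-constrained Gaussian mean are minimax up to a universal constant under every quadratic loss, where the previous general guarantee lost a logarithm. Finally, we show that linear centroid estimation is optimal up to a constant in all norms of cotype 2, and that this property forces cotype $q$ for every $q>2$.

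**Index Terms**—PU Learning, Centroid Estimation, Minimax Risk, Semidefinite Programming, Cotype.

## 1 Introduction

In PU learning, some positive examples carry a label and all other examples carry none. Gong et al. [1] handle this situation by decomposing the loss. One part does not depend on the labels, and the other depends on them only through the centroid $\mu=\frac1n\sum_i y_i\mathbf x_i$. The statistical cost of the missing labels is thus the error made in estimating $\mu$. This error is delicate in several common situations:

- **Scarce labels.** An unbiased correction gives a very large weight to each of the few labeled examples.
- **Kernels.** The noise accumulates over a feature space whose dimension may equal the sample size.
- **Biased labeling.** Different examples have different chances of being labeled, a case left for future work in [1].

Existing centroid estimators fall into three categories. The first corrects the noisy labels so as to remove the bias [2], [3]. The second adds a median-of-means step to control the tails [1], [4]. The third shrinks a kernel mean by a scalar or by a spectral filter [5].

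Centroid estimation differs from ordinary mean estimation, however, because all the vectors $\mathbf x_i$ are known and only their signs are uncertain. It therefore makes sense to ask: *given these particular points, what is the smallest achievable error, and which estimator achieves it?* We answer this question up to universal constants. The contributions are as follows:

1. A semidefinite program determines the minimax mean squared error of every instance within a factor $4\pi$, and a linear estimator attains the bound (Theorem 1).
2. One additional term in the program gives the minimax confidence radius, which is attained in polynomial time (Theorem 2).
3. The first result extends to every independent corruption of binary labels (Theorem 3). The same arguments strengthen two known results on linear estimation (Corollaries 2 and 3).
4. The norms in which linear estimation suffices are characterized, up to the gap between cotype $2$ and cotype $2+\epsilon$ (Theorem 4).

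Section 2 reviews earlier work and Section 3 states the problem. Section 4 introduces the decomposition, and Section 5 proves that it is optimal up to a constant. Section 6 gives the algorithms and Section 7 the remaining theory. Section 8 works out two examples, and Section 9 concludes.

## 2 Related Work

The reduction of noisy-label learning to a centroid appears in [3], [4] and was developed for PU learning in [1]. These works propose estimators but do not prove that they are optimal. Lower bounds for kernel means [6] concern the worst distribution, rather than a given set of points.

The closest statistical results concern Gaussian noise. Linear estimators are minimax within a factor $1.25$ over a box when the loss is diagonal [7]. Affine estimators have the same guarantee for a single linear functional over a convex set [8]. Polyanskiy and Wu [9] treat scalar functionals under general observation channels. For vector targets with arbitrary quadratic loss, Juditsky and Nemirovski [10] design linear estimators by semidefinite programming. They prove optimality up to a logarithmic factor, in a setting that includes boxes and also allows indirect observations. Our basic program is of their type. What is new is a lower bound against all estimators that loses no logarithm.

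Chen, Valiant and Valiant [11] estimate means of worst-case data from randomly selected entries. Their estimator is within $\pi/2$ of the best *semilinear* estimator. Corollary 3 removes this restriction on the competitor.

We borrow Gaussian sign rounding from Rietz and Nesterov [12], [13], the comparison with erasure channels from Polyanskiy and Wu [14], and sub-Gaussian mean estimation from [15], [16].

## 3 Problem Description

Fix points $\mathbf x_1,\dots,\mathbf x_n$ in a Hilbert space. We work in their span. The labels $y\in\{-1,1\}^n$ are arbitrary and unknown, while the flipping probabilities $\eta_i\in(0,1)$ are known.

A hidden random set $S$ contains each index $i$ independently with probability $1-\eta_i$. We observe $\tilde y_i=1$ if $i\in S$ and $y_i=1$, and $\tilde y_i=-1$ otherwise. Constant $\eta_i=\eta$ gives the censoring model of [1].

Let $X$ have columns $\mathbf x_i/n$, so that $\mu=Xy$. The unlabeled centroid used in [1] is a known affine function of $\mu$. The minimax risk of the instance is

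$$R^*=\inf_{\hat\mu}\max_y\ \mathbb E\|\hat\mu(\tilde y)-Xy\|^2, \tag{1}$$

where $\hat\mu$ may be randomized and may depend arbitrarily on the points. Let $R_{\rm aff}$ be the same infimum over affine functions of $\tilde y$.

Put

$$\lambda_i=\frac{\eta_i}{1-\eta_i},\qquad \Lambda=\operatorname{diag}(\lambda_i),\qquad z_i=\frac{1+\tilde y_i}{1-\eta_i}-1. \tag{2}$$

The $z_i$ are independent and $\mathbb Ez_i=y_i$. The variance of $z_i$ is $4\lambda_i$ if $y_i=1$ and zero otherwise. Moreover, $|z_i-y_i|\le2\max(1,\lambda_i)$.

**Remark 1:** The correction in [1] multiplies the noisy centroid by a scalar. For constant $\eta$, however,
$$\mathbb E\sum_i\tilde y_i\mathbf x_i=\sum_iy_i\mathbf x_i-2\eta\sum_{y_i=1}\mathbf x_i.$$
This is not a multiple of $\mu$ when the two class sums are linearly independent. We therefore start from the unbiased estimator $Xz$, as in [2], [3].

Throughout, $c$ and $C$ denote positive universal constants, and $\alpha=\sqrt{2/\pi}$.

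## 4 Centroid Decomposition

Write $X=A+B$. We estimate $Ay$ by $Az$ and discard $By$, which gives

$$\mathbb E\|Az-Xy\|^2\le\|By\|^2+4\|A\Lambda^{1/2}\|_F^2. \tag{3}$$

Let $\mathcal C$ be the set of $n\times n$ correlation matrices, and define

$$\Phi(B,\Gamma)=\operatorname{tr}(B\Gamma B^\top),\qquad b(B)=\max_{\Sigma\in\mathcal C}\Phi(B,\Sigma).$$

Both $I$ and $yy^\top$ belong to $\mathcal C$. Hence $b(B)\ge\|B\|_F^2$, and by convexity $b(B)\ge\|Bu\|^2$ for all $u\in[-1,1]^n$.

We study the two quantities

$$L=\min_A\big\{b(X-A)+\Phi(A,\Lambda)\big\},\qquad V=\max_{Q\in\mathcal Q}\Phi(X,Q), \tag{4}$$

where $\mathcal Q=\{Q:0\preceq Q\preceq\Lambda,\ Q_{ii}\le1\text{ for all }i\}$. One may think of $Q$ as the covariance of a perturbation of the labels. The first constraint hides the perturbation in the noise, and the second reflects that labels are bounded.

**Lemma 1.** *Let $\mathcal G$ be a nonempty compact convex set of positive semidefinite matrices. There are $\Gamma_0\in\mathcal G$ and $0\preceq Q\preceq\Gamma_0$, with all $Q_{ii}\le1$, such that*

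$$\inf_A\Big\{b(X-A)+\max_{\Gamma\in\mathcal G}\Phi(A,\Gamma)\Big\}\le\Phi(X,Q).$$

*Proof.* By Sion's minimax theorem, the left side equals $\inf_A\{\Phi(X-A,\Sigma)+\Phi(A,\Gamma_0)\}$ for some $\Sigma\in\mathcal C$ and $\Gamma_0\in\mathcal G$.

Take independent $h\sim N(0,\Sigma)$ and $e\sim N(0,\Gamma_0)$, and write $\mathbb E[h\mid h+e]=M(h+e)$. The error covariance of this predictor is
$$Q=(I-M)\Sigma(I-M)^\top+M\Gamma_0M^\top.$$
Comparison with the predictors $0$ and $h+e$ gives $Q\preceq\Sigma$ and $Q\preceq\Gamma_0$. Now choose $A=XM$. □

## 5 Analysis of Censored Labels

This section shows that the decomposition captures the difficulty of every instance.

**Theorem 1.** *For all points $\mathbf x_i$ and all $\eta_i\in(0,1)$,*

$$\frac L\pi\le R^*\le R_{\rm aff}\le4L,\qquad \frac V2\le L\le V. \tag{5}$$

For the lower bound we let the labels be the signs of a Gaussian vector, and we reveal the Gaussian values themselves on $S$. The following lemma turns any estimator in that experiment into a linear one. Its case $S=\emptyset$ is the inequality of [12], [13].

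**Lemma 2.** *Let $g\sim N(0,\Omega)$ with $\Omega\in\mathcal C$, and fix $S$. There is a matrix $A_S$, with zero columns outside $S$, such that every possibly randomized function $\hat\mu$ of $g_S$ satisfies*

$$\mathbb E\|X\operatorname{sgn}(g)-\hat\mu\|^2\ge\frac2\pi\,\Phi(X-A_S,\Omega).$$

*Proof.* We may assume that $\hat\mu$ is square integrable. Write $\mathbb E[Xg\mid g_S]=A_Sg$, and put $\xi=(X-A_S)g$. This vector is centered and independent of $g_S$, so it is uncorrelated with both $\hat\mu$ and $A_Sg$.

Since $\mathbb E[\operatorname{sgn}(g_i)g_j]=\alpha\Omega_{ij}$, we obtain
$$\mathbb E\langle X\operatorname{sgn}(g)-\hat\mu,\xi\rangle=\alpha\,\mathbb E\langle Xg,\xi\rangle=\alpha\,\mathbb E\|\xi\|^2.$$
The claim follows from Cauchy–Schwarz and $\mathbb E\|\xi\|^2=\Phi(X-A_S,\Omega)$. □

*Proof of Theorem 1.* Eq. (3) gives $R_{\rm aff}\le4L$, and Lemma 1 with $\mathcal G=\{\Lambda\}$ gives $L\le V$.

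Every $Q\in\mathcal Q$ is dominated by a correlation matrix, obtained by increasing its diagonal. Thus, for $X=A+B$,
$$\Phi(X,Q)\le2\Phi(B,Q)+2\Phi(A,Q)\le2b(B)+2\Phi(A,\Lambda).$$
This proves $V\le2L$.

It remains to bound $R^*$ from below. By the minimax theorem, some $\Sigma\in\mathcal C$ satisfies

$$\Phi(X-A,\Sigma)+\Phi(A,\Lambda)\ge L\quad\text{for all }A. \tag{6}$$

Draw $g\sim N(0,(\Sigma+I)/2)$ independently of $S$, and set $y=\operatorname{sgn}(g)$. The observation $\tilde y$ is a function of $(S,g_S)$. By Lemma 2, every estimator has average risk at least

$$\frac1\pi\,\mathbb E_S\Big[\Phi(X-A_S,\Sigma)+\|X-A_S\|_F^2\Big]. \tag{7}$$

Let $\bar A=\mathbb E_SA_S$. By convexity, the first term has expectation at least $\Phi(X-\bar A,\Sigma)$.

For the second term, let $a_{S,i}$ and $\bar a_i$ be the $i$th columns of $A_S$ and $\bar A$. The column $a_{S,i}$ vanishes unless $i\in S$, so Cauchy–Schwarz gives $\|\bar a_i\|^2\le(1-\eta_i)\mathbb E\|a_{S,i}\|^2$. Therefore
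$$\mathbb E\|\mathbf x_i/n-a_{S,i}\|^2\ge\mathbb E\|a_{S,i}\|^2-\|\bar a_i\|^2\ge\lambda_i\|\bar a_i\|^2.$$
Summing over $i$ bounds the second expectation below by $\Phi(\bar A,\Lambda)$. By (6), the quantity (7) is at least $L/\pi$. □

**Remark 2:** The proof provides a prior whose Bayes risk is at least $L/\pi$, even for an estimator that sees $(S,y_S)$.

**Remark 3:** Some constant loss is unavoidable in an efficiently computable formula. If $1-\eta_i=\epsilon/n$, then $S$ is empty with probability at least $1-\epsilon$. Comparing $y$ with $-y$ shows that $R^*$ lies between $(1-\epsilon)\max_y\|Xy\|^2$ and $\max_y\|Xy\|^2$. Approximating this maximum within any fixed factor below $\pi/2$ is NP-hard [17].

## 6 The Proposed Algorithm

### 6.1 The Basic Estimator

By semidefinite duality, $b(B)$ is the minimum of $\operatorname{tr}D$ over diagonal matrices $D\succeq B^\top B$. This gives the following procedure.

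> **Algorithm 1: Centroid decomposition**
>
> **Input:** $X$, $\tilde y$ and $\eta_1,\dots,\eta_n$.
>
> 1. Minimize $\operatorname{tr}D+\|A\Lambda^{1/2}\|_F^2$ over $A$ and diagonal $D$, subject to $(X-A)^\top(X-A)\preceq D$.
> 2. Compute $z$ by (2).
> 3. **Return** $Az$.

Step 1 is a semidefinite program, by a Schur complement, and it does not use the labels. For a kernel with Gram matrix $G$, one takes $X=G^{1/2}/n$.

For the squared loss, optimal centroid estimation gives optimal learning. For $\gamma>0$, let
$$J(w)=\frac1n\sum_i(1-y_i\langle w,\mathbf x_i\rangle)^2+\gamma\|w\|^2,\qquad T=\frac1n\sum_i\mathbf x_i\mathbf x_i^\top+\gamma I.$$

**Corollary 1.** *Run Algorithm 1 on $T^{-1/2}X$ and multiply its output by $T^{-1/2}$ to obtain $\hat w$. Then $\max_y\mathbb E[J(\hat w)-\min J]$ is within a factor $4\pi$ of the best value achievable by any PU learner.*

*Proof.* We have $J(w)-\min J=\|T^{1/2}w-T^{-1/2}Xy\|^2$, so Theorem 1 applies. □

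### 6.2 The High-Confidence Estimator

For a failure probability $\delta$, put $t=\ln(1/\delta)$ and

$$L_t=\min_A\Big\{b(X-A)+\|A\Lambda^{1/2}\|_F^2+t\|A\Lambda^{1/2}\|_{\rm op}^2\Big\}. \tag{8}$$

This is again a semidefinite program. We combine it with the following result.

**Lemma 3** (Hopkins [16]). *Given $m\ge C\ln(1/\delta)$ i.i.d. vectors with covariance $\Gamma$, a polynomial-time algorithm estimates their mean, with probability at least $1-\delta$, to squared error at most $C(\operatorname{tr}\Gamma+\|\Gamma\|_{\rm op}\ln(1/\delta))/m$.*

> **Algorithm 2: Centroid decomposition with aggregation**
>
> **Input:** $X$, $\tilde y$, $\eta_1,\dots,\eta_n$ and $\delta$.
>
> 1. Solve (8), and let $a_i$ be the columns of the minimizer. Set $\nu_i=\ln(1/\eta_i)$ and $m=\lceil Ct\rceil$.
> 2. If $\tilde y_i=1$, draw $N_i$ from Poisson$(\nu_i)$ conditioned to be positive. Otherwise set $N_i=0$.
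> 3. Assign each of the $N_i$ tokens independently to a uniformly random group $j\le m$, obtaining counts $N_{ij}$.
> 4. **Return** the estimate of Lemma 3 for the vectors $Z_j=\sum_i(2mN_{ij}/\nu_i-1)a_i$.

## 7 Theoretical Analyses

### 7.1 Optimality at High Confidence

Let $r^*(\delta)$ be the infimum of the radii $r$ for which some estimator satisfies $P(\|\hat\mu-Xy\|>r)\le\delta$ for every $y$.

**Theorem 2.** *There is a universal $\delta_0>0$ such that, if all $\eta_i\ge0.1$, $\delta\le\delta_0$ and $t=\ln(1/\delta)$, then*
$$cL_t\le r^*(\delta)^2\le CL_t.$$
*Algorithm 2 attains the upper bound.*

We first relate $L_t$ to the modulus
$$\omega_t=\max\{\|Xu\|:\ \|u\|_\infty\le1,\ u^\top\Lambda^{-1}u\le t\}.$$

**Lemma 4.** $L_t\le2L+\pi\omega_t^2$.

*Proof.* Let $U=\min_A\{b(X-A)+t\|A\Lambda^{1/2}\|_{\rm op}^2\}$. Apply Lemma 1 with $\mathcal G=\{\Gamma\succeq0:\operatorname{tr}(\Lambda^{-1}\Gamma)\le t\}$. It gives $U\le\Phi(X,Q)$, where $Q_{ii}\le1$ and $\sum_iQ_{ii}/\lambda_i\le t$.

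Write $Q=D\Omega D$ with $D=\operatorname{diag}(\sqrt{Q_{ii}})$ and $\Omega\in\mathcal C$. For $g\sim N(0,\Omega)$, the vector $D\operatorname{sgn}(g)$ is always feasible for $\omega_t$. Lemma 2, applied to $XD$ with $S=\emptyset$, yields $U\le\frac\pi2\omega_t^2$.

Let $A_1$ attain $L$ and $A_2$ attain $U$. Let $P$ project onto the leading $\lfloor t\rfloor$ left singular vectors of $A_1\Lambda^{1/2}$, or onto all of them if there are fewer. Then
$$t\|(I-P)A_1\Lambda^{1/2}\|_{\rm op}^2\le\|A_1\Lambda^{1/2}\|_F^2,\qquad \|PA_2\Lambda^{1/2}\|_F^2\le t\|A_2\Lambda^{1/2}\|_{\rm op}^2.$$

Take $A=(I-P)A_1+PA_2$. By Pythagoras, each term of (8) is at most the sum of its values on the two orthogonal components. Hence $L_t\le2L+2U$. □

*Proof of Theorem 2.* We may assume $X\ne0$, so that $L>0$. Note that $\lambda_i\ge1/9$.

*Upper bound.* The count $N_i$ is Poisson with mean $\nu_i(1+y_i)/2$, so all the $N_{ij}$ are independent Poisson variables. The $Z_j$ are therefore i.i.d. with mean $Ay$. Since $1/\nu_i\le1/(1-\eta_i)\le10\lambda_i$, their covariance is at most $40mA\Lambda A^\top$. Lemma 3 and the bound $\|(X-A)y\|^2\le b(X-A)$ prove the claim.

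For the lower bound, suppose that $\hat\mu$ has radius $r$ at level $\delta$. By Lemma 4, it suffices to prove $L\le Cr^2$ and $\omega_t\le Cr$.

*Bounding $L$.* We first construct an auxiliary estimator with a bounded fourth moment. Let $A$ attain $L$, and replace by zero every column with $\lambda_i\|a_i\|>\sqrt L$. The norms of these columns sum to at most $\sum_i\lambda_i\|a_i\|^2/\sqrt L\le\sqrt L$. The resulting linear estimator $\mu_0$ thus has bias at most $2\sqrt L$.

Its noise terms $\zeta_i=a_i(z_i-y_i)$ satisfy $\|\zeta_i\|\le18\sqrt L$ and $\sum_i\mathbb E\|\zeta_i\|^2\le4L$. Consequently,
$$\mathbb E\Big\|\sum_i\zeta_i\Big\|^4\le\sum_i\mathbb E\|\zeta_i\|^4+3\Big(\sum_i\mathbb E\|\zeta_i\|^2\Big)^2\le CL^2,$$
and $\mathbb E\|\mu_0-Xy\|^4\le CL^2$ for every $y$.

Draw $y$ from the prior of Remark 2, and let $y'$ be a conditionally independent copy given $\tilde y$. Put $W=\|X(y-y')\|$. Then $\mathbb EW^2$ is twice the Bayes risk, so it is at least $2L/\pi$. The triangle inequality through $\mu_0$ gives $\mathbb EW^4\le CL^2$.

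By the Paley–Zygmund inequality, $P(W^2\ge L/\pi)\ge p_0$ for a universal $p_0>0$. On the other hand, $P(W>2r)\le2\delta$. Taking $\delta_0<\min(p_0/2,e^{-2})$ gives $L\le4\pi r^2$.

*Bounding $\omega_t$.* Split a maximizer into its positive and negative parts. This gives $u\in[0,1]^n$ with $\|Xu\|\ge\omega_t/2$ and $\sum_iu_i^2/\lambda_i\le t$. Define $\beta_i$ and $p_i$ by
$$\beta_i=\frac{u_i}{20\eta_i}\le\frac12,\qquad \frac{p_i}{1-p_i}=\frac{\eta_i\beta_i}{1-\beta_i}\le\frac{u_i}{10}.$$

Let $P_1$ be the joint law of $(y,\tilde y)$ when the labels are independent with $P_1(y_i=-1)=p_i$. Under its posterior, each unlabeled example is negative with probability $\beta_i$, independently of the others.

Define a second joint law $P_0$ as follows. Generate $\tilde y$ from the all-positive labeling $\mathbf 1$, and then draw $y$ from the posterior of $P_1$. The two laws have the same conditional distribution given $\tilde y$. Bounding each Bernoulli divergence by the $\chi^2$ divergence gives

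$$\mathrm{KL}(P_0\|P_1)\le\sum_i\frac{p_i^2}{(1-p_i)\lambda_i}\le\frac t{90}. \tag{9}$$

Under $P_0$, the labels are independent with means $1-u_i/10$. By Chebyshev's inequality, with probability at least $3/4$,
$$\|Xy-X\mathbf 1\|\ge\omega_t/20-2\|X\|_F.$$
Also, $\|\hat\mu-X\mathbf 1\|\le r$ with $P_0$-probability at least $1-\delta$.

Suppose that $\omega_t/20-2\|X\|_F>2r$. Then the event $\|\hat\mu-Xy\|>r$ has probability at least $1/2$ under $P_0$ and at most $\delta$ under $P_1$. Data processing gives $\mathrm{KL}(P_0\|P_1)\ge t/2-\ln2$, which contradicts (9) because $t\ge2$.

Hence $\omega_t\le40(r+\|X\|_F)$. Finally, a minimizer $A$ in (4) gives
$$\|X\|_F^2\le2b(X-A)+18\Phi(A,\Lambda)\le18L\le Cr^2.\qquad\square$$

### 7.2 Other Forms of Corruption

Suppose now that each label passes independently through an arbitrary known channel with output $o_i$. Define $\eta_i$ by
$$1-\eta_i=\sup\frac{\operatorname{Var}(\mathbb E[y_i\mid o_i])}{\operatorname{Var}(y_i)},$$
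where the supremum is over nondegenerate priors on $y_i$. For the PU channel this recovers the flipping probability. Assume $0<\eta_i<1$, and define $\Lambda$, $L$ and $R^*$ as before. Let $R_{\rm add}$ be the minimax risk among additive estimators $\sum_if_i(o_i)$.

**Theorem 3.** *For all such channels, $L/\pi\le R^*\le R_{\rm add}\le4L$.*

*Proof.* For the upper bound, fix a prior $P(y_i=1)=p$ with variance ratio $\rho>0$, and put
$$z_i=\mathbb Ey_i+\big(\mathbb E[y_i\mid o_i]-\mathbb Ey_i\big)/\rho.$$
Then $\mathbb Ez_i=\mathbb Ey_i$ and $\operatorname{Cov}(z_i,y_i)=\operatorname{Var}(y_i)$. Since $y_i$ is binary, these identities imply $\mathbb E[z_i\mid y_i]=y_i$. Moreover,
$$\mathbb E\operatorname{Var}(z_i\mid y_i)=4p(1-p)(1/\rho-1).$$
Both conditional variances are therefore at most $4(1/\rho-1)$. Let $\rho$ approach $1-\eta_i$ and argue as in (3).

For the lower bound, take the prior of Remark 2. Replace the channels one at a time by erasure channels that reveal $y_i$ with probability $1-\eta_i$.

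At step $i$, condition on all the other outputs. The conditional mean of $Xy$ given $y_i$ has the form $v_0+vy_i$. Observing $o_i$ therefore reduces the Bayes risk by
$$\|v\|^2\operatorname{Var}(\mathbb E[y_i\mid o_i])\le(1-\eta_i)\|v\|^2\operatorname{Var}(y_i),$$
and the erasure channel attains equality. Thus no replacement increases the Bayes risk. After all replacements the observation is $(S,y_S)$, and Remark 2 applies. □

**Corollary 2.** *Observe independent $o_i\sim N(\theta_i,\sigma_i^2)$, where $|\theta_i|\le\tau_i$ and $\sigma_i,\tau_i>0$. For every matrix $M$, some linear estimator of $M\theta$ has worst-case mean squared error at most $108\pi$ times the minimax risk.*

*Proof.* Put $d_i=\min(\tau_i,\sigma_i)$, $s_i=\sigma_i/d_i\ge1$ and $X=M\operatorname{diag}(d_i)$. Restricting to $\theta_i=d_iy_i$, Theorem 3 bounds the minimax risk below by $L/\pi$.

By Cauchy–Schwarz, an unbiased estimator of $y_i$ has variance at least $4/\chi_i^2$. Here $\chi_i^2=e^{4/s_i^2}-1\le54/s_i^2$ is the $\chi^2$ divergence between the two output laws. Applying this to the $z_i$ in the preceding proof gives $s_i^2\le54\lambda_i$.

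Take an optimal split $X=A+B$. For each $i$ with $\sigma_i<\tau_i$, add the $i$th column of $B$ to that of $A$, and call the result $A'$. These indices have $s_i=1$, and all other indices have $|\theta_i/d_i|\le1$. Hence the estimator $A'(o_i/d_i)_i$ has squared bias at most $b(B)$ and variance at most $108\Phi(A,\Lambda)+2\|B\|_F^2$. The total is at most $108L$. □

Lemma 2 also applies to dependent sampling. In the model of [11], a pair $(S,T)$ has a known, finitely supported distribution. The learner sees $(S,T,y_S)$ and estimates $Ty$, where $y\in[-1,1]^n$. There $T$ averages over a target set, and we allow any matrix. An estimator is *semilinear* if it equals $A_{S,T}\,y$, with zero columns outside $S$.

**Corollary 3.** *For every distribution of $(S,T)$, the semilinear minimax risk is at most $\pi/2$ times the unrestricted minimax risk.*

*Proof.* The semilinear risk is at most
$$U=\inf_{(A_{S,T})}\max_{\Sigma\in\mathcal C}\mathbb E\,\Phi(T-A_{S,T},\Sigma).$$
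Exchange the infimum and the maximum, and let $\Sigma$ be a maximizer. Draw $y=\operatorname{sgn}(g)$ with $g\sim N(0,\Sigma)$. Applying Lemma 2 for each $(S,T)$ shows that every estimator has average risk at least $2U/\pi$. □

### 7.3 Other Norms

We return to PU data. When the classifier is constrained in a non-Euclidean norm, the centroid error must be measured in the dual norm. Let the points lie in a Banach space $E$, and use its norm in (1). In the definition of $R_{\rm aff}$, estimators take values in the span of the points.

The space $E$ has *cotype 2* if there is a constant $\kappa\ge1$ such that
$$\sum_j\|u_j\|^2\le\kappa^2\,\mathbb E\Big\|\sum_j\gamma_ju_j\Big\|^2$$
for all finite families $u_j\in E$, where the $\gamma_j$ are independent standard Gaussians. Examples are $\ell_p$ for $1\le p\le2$ and the nuclear norm. Cotype $q$ is defined with $(\sum_j\|u_j\|^q)^{2/q}$ on the left.

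**Theorem 4.** *Consider instances with all $\eta_i\ge0.1$.*

*(i) If $E$ has cotype 2 with constant $\kappa$, then $R_{\rm aff}\le C\kappa^4R^*$ on every instance.*

*(ii) If $R_{\rm aff}/R^*$ is bounded over all instances in $E$, then $E$ has cotype $q$ for every $q>2$.*

*In particular, the ratio is bounded in $\ell_p$ exactly when $p\le2$.*

We use the Maurey–Pisier theorem [18]. It states that if $E$ is infinite-dimensional and $q_E\in[2,\infty]$ is the infimum of its cotypes, then $E$ contains 2-isomorphic copies of $\ell_{q_E}^n$ for all $n$.

*Proof of (i).* Extend the definition of $\Phi$ by
$$\Phi(B,\Gamma)=\max\Big\{\sum_j\|Bv_j\|^2:\ \sum_jv_jv_j^\top\preceq\Gamma\Big\},$$
and define $b$ and $V$ accordingly.

By Carathéodory's theorem, $n^2+2$ vectors suffice, so $\Phi$ is upper semicontinuous. The same theorem gives $\mathbb E\|B\xi\|^2\le\Phi(B,\mathbb E\xi\xi^\top)$ for square-integrable $\xi$. Furthermore, $\Phi$ is convex in $B$, is monotone, homogeneous and superadditive in $\Gamma$, and satisfies $\Phi(BM,\Gamma)\le\Phi(B,M\Gamma M^\top)$.

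The proof of Lemma 1 therefore remains valid. Since
$$\mathbb E\|Az-Xy\|^2\le2b(X-A)+8\Phi(A,\Lambda),$$
we obtain $R_{\rm aff}\le8V$.

Now let $\hat\mu$ have worst-case risk $R$, and write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Choose $Q=\sum_jv_jv_j^\top\in\mathcal Q$ with $\sum_j\|Xv_j\|^2=V$. Then $h=\sum_j\gamma_jv_j$ satisfies $\|Xh\|_{L^2}\ge\sqrt V/\kappa$.

Put $\epsilon=1/(4\kappa)$ and $g=\epsilon h+e$, where the $e_i\sim N(0,1-\epsilon^2Q_{ii})$ are independent of each other and of $h$. Let $y=\operatorname{sgn}(g)$ and $\bar y=\mathbb E[y\mid h]$. We make three estimates.

First, let $\varepsilon$ be a uniform sign vector. Under the uniform prior on labels, the contribution of the indices outside $S$ is symmetric given $(S,y_S)$. Symmetry, Jensen's inequality and the contraction principle give
$$\sqrt R\ge\|X\operatorname{diag}(\eta_i)\varepsilon\|_{L^2}\ge0.1\|X\varepsilon\|_{L^2}.$$
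In our Gaussian construction the labels are independent given $h$. Symmetrization and contraction therefore yield

$$\|X(y-\bar y)\|_{L^2}\le2\|X\varepsilon\|_{L^2}\le20\sqrt R. \tag{10}$$

Second, the covariance of $\bar y-\alpha\epsilon h$ has entries $\frac2\pi(\arcsin(\epsilon^2Q_{ij})-\epsilon^2Q_{ij})$. This is a nonnegative combination of entrywise powers $Q^{\circ l}$, with total weight at most $\epsilon^6$. Each power lies in $\mathcal Q$, because the Schur product theorem gives $0\preceq Q^{\circ l}\preceq\Lambda\circ Q^{\circ(l-1)}\preceq\Lambda$. Hence

$$\|X(\bar y-\alpha\epsilon h)\|_{L^2}\le\epsilon^3\sqrt V. \tag{11}$$

Third, let $\bar h=\mathbb E[h\mid S,g_S]$. Since $\operatorname{Cov}(g_S)\succeq I/2$, Gaussian regression gives
$$\mathbb E\bar h\bar h^\top\preceq2\epsilon^2Q\operatorname{diag}(1-\eta_i)Q\preceq2\epsilon^2Q\Lambda^{-1}Q\preceq2\epsilon^2Q.$$
Given $(S,g_S)$, the vector $h-\bar h$ is symmetric. It follows that

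$$\|\hat\mu-\alpha\epsilon Xh\|_{L^2}\ge\alpha\epsilon\|X(h-\bar h)\|_{L^2}\ge\alpha\epsilon\big(1/\kappa-\sqrt2\epsilon\big)\sqrt V. \tag{12}$$

By (10) and (11), the left side of (12) is at most $21\sqrt R+\epsilon^3\sqrt V$. Substituting $\epsilon=1/(4\kappa)$ gives $21\sqrt R\ge\sqrt V/(10\kappa^2)$, which proves (i). □

*Proof of (ii).* Suppose that $q_E>2$. By the Maurey–Pisier theorem, $E$ contains uniformly isomorphic copies of $\ell_q^n$ for some finite $q>2$. If $q_E=\infty$ we may take $q=4$, since every finite-dimensional normed space embeds almost isometrically in some $\ell_\infty^N$. It thus suffices to find instances spanning $\ell_q^n$ on which the ratio is unbounded.

Let $H$ be an $n\times n$ Hadamard matrix with rows $H_j$. Set $X=H/n$, $k=n^{2/q}$ and $\eta_i=\eta=1-k/n$, with $n$ large enough that $\eta\ge1/2$.

Every centroid has Euclidean norm one. Let $\hat\mu$ be a point of the Euclidean unit ball nearest to $Xz$ in $\ell_\infty$. Interpolation between $\ell_2$ and $\ell_\infty$ gives
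$$\|\hat\mu-Xy\|_q\le2\|X(z-y)\|_\infty^{1-2/q}.$$
Each coordinate of $X(z-y)$ has variance at most $4/k$ and independent summands bounded by $2/k$. For large $n$, Bernstein's inequality and a union bound give $R^*\le C(\ln n/k)^{1-2/q}$, which tends to zero.

Suppose now that $Az+a_0$ has risk at most $1/4$, and let $A_j$ be the rows of $A$. At $y=\pm H_j$, the $j$th coordinate of the centroid is $\pm1$ and the bias is at most $1/2$. Hence $\langle A_j,H_j\rangle\ge1/2$, and $\|A_j\|_2^2\ge1/(4n)$.

At $y=\mathbf 1$, each coordinate $\Delta_j$ of the error therefore has variance at least $\eta/k$. By convexity of the $\ell_{q/2}$ norm,
$$\mathbb E\|\Delta\|_q^2\ge\big\|(\mathbb E\Delta_j^2)_j\big\|_{q/2}\ge n^{2/q}\eta/k\ge1/2.$$
This is a contradiction, so $R_{\rm aff}\ge1/4$. □

## 8 Examples

We illustrate the results analytically and report no experiments. In both examples the norm is Euclidean and $\lambda_i=\lambda\ge1$.

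### 8.1 Invariant Kernels

Suppose that the Gram matrix $G$ is invariant under a transitive permutation group, as for a translation-invariant kernel on a periodic grid. Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $G/n$, and suppose that $k=n/\lambda$ is an integer.

Averaging $Q$ over the group replaces the diagonal constraints in (4) by $\operatorname{tr}Q\le n$. Therefore
$$V=\frac1k\sum_{j\le k}\sigma_j.$$
The unbiased estimator has worst-case risk $\frac4k\sum_{j\le n}\sigma_j$. It pays for the whole spectrum, whereas the minimax risk involves only the leading $k$ eigenvalues.

### 8.2 Spectral Shrinkage Is Not Enough

Let $\lambda$ be an integer. Take $X$ to have $\lambda^2$ columns equal to $e_0/\lambda$, followed by $e_1,\dots,e_\lambda$, where the $e_j$ are orthonormal. Estimating the first block and discarding the second gives risk at most $5\lambda$ by (3).

Here $XX^\top=I$, so every spectral filter of $Xz$ has the form $sXz$ for a scalar $s$. Even with an added constant vector, its worst-case risk is at least
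$$\max\{(1-s)^2\lambda^2,\ 4s^2\lambda^2\}\ge\tfrac49\lambda^2.$$
Thus the unbiased estimator and all its spectral shrinkages lose a factor of order $\lambda\asymp\sqrt n$.

## 9 Conclusion

The accuracy with which a centroid can be recovered from PU data is determined, within a universal constant, by a semidefinite program in the Gram matrix and the flipping probabilities. A linear estimator attains the optimal order of mean squared error. The same decomposition followed by sub-Gaussian aggregation attains the optimal order of confidence radius.

Three questions remain open. We do not know the best constant in Theorem 1, or whether cotype 2 itself is necessary in Theorem 4. We have also assumed known flipping probabilities, and the instance-optimal risk when they are only approximately known is still to be determined.

## References

[1] C. Gong, H. Shi, T. Liu, C. Zhang, J. Yang, and D. Tao, "Loss decomposition and centroid estimation for positive and unlabeled learning," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2021.

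[2] N. Natarajan, I. S. Dhillon, P. Ravikumar, and A. Tewari, "Learning with noisy labels," in *NeurIPS*, 2013.

[3] G. Patrini, F. Nielsen, R. Nock, and M. Carioni, "Loss factorization, weakly supervised learning and label noise robustness," in *ICML*, 2016.

[4] W. Gao, L. Wang, Y.-F. Li, and Z.-H. Zhou, "Risk minimization in the presence of label noise," in *AAAI*, 2016.

[5] K. Muandet, B. Sriperumbudur, K. Fukumizu, A. Gretton, and B. Schölkopf, "Kernel mean shrinkage estimators," *Journal of Machine Learning Research*, 2016.

[6] I. Tolstikhin, B. Sriperumbudur, and K. Muandet, "Minimax estimation of kernel mean embeddings," *Journal of Machine Learning Research*, 2017.

[7] D. L. Donoho, R. C. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Annals of Statistics*, 1990.

[8] D. L. Donoho, "Statistical estimation and optimal recovery," *Annals of Statistics*, 1994.

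[9] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[10] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Annals of Statistics*, 2018.

[11] J. Y. Chen, G. Valiant, and P. Valiant, "Worst-case analysis for randomly collected data," in *NeurIPS*, 2020.

[12] R. E. Rietz, "A proof of the Grothendieck inequality," *Israel Journal of Mathematics*, 1974.

[13] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optimization Methods and Software*, 1998.

[14] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*, Springer, 2017.

[15] G. Lugosi and S. Mendelson, "Sub-Gaussian estimators of the mean of a random vector," *Annals of Statistics*, 2019.

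[16] S. B. Hopkins, "Mean estimation with sub-Gaussian rates in polynomial time," *Annals of Statistics*, 2020.

[17] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory of Computing*, 2017.

[18] B. Maurey and G. Pisier, "Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach," *Studia Mathematica*, 1976.
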